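# How Many Observations Does Predictor Serial Correlation Cost the LASSO?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse regression on independent Gaussian time series, each with its own dynamics, and ask how many observations the LASSO loses to spurious correlations. With $s$ relevant predictors out of $n$, we obtain the limit of the compatibility constant and a sharp sample size threshold, $T=2\kappa s\log(n/s)$. Below it, variable screening fails for every tuning parameter and signal strength. The constant $\kappa$ is an explicit functional of the spectra, and equals one whenever all predictors share the same dynamics. For standardized predictors with unequal dynamics, the worst-case effective sample size is determined by the integral of the square root of the relevant spectrum. This integral is given by an arithmetic–geometric mean in the AR(1) case. Near a unit root, the standardized LASSO can break down once $s$ exceeds the order $\log T$, whereas the feasible ARMAr-LASSO remains consistent for $s=o(T/\log T)$.

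## 1 Introduction

In macroeconomic applications of the LASSO (Tibshirani, 1996), predictors are serially correlated to very different degrees. Tonini, Chiaromonte and Giovannelli (2024; henceforth TCG) argue that serial correlation alone can damage the estimator. They start from the formula of Bartlett (1935): independent AR(1) series with coefficients $\phi$ and $\psi$ have a sample correlation with asymptotic variance $T^{-1}(1+\phi\psi)/(1-\phi\psi)$. In their simulations, the compatibility constant falls as persistence grows. They therefore propose the ARMAr-LASSO, which replaces each predictor by the residuals of its own ARMA model and adds lags of the response. Their theory bounds the error of this estimator, but does not measure what the LASSO loses. Bartlett's formula suggests an effective sample size of $T/B_\phi$, where $B_\phi=(1+\phi^2)/(1-\phi^2)$.

This article makes two contributions. First, we determine the sample size at which the LASSO starts to work, including its leading constant. The constant is not $B_\phi$. Common persistence does not move the threshold, and the irrelevant predictors with the largest spurious correlations can even lower it. For standardized AR(1) series with nonnegative coefficients, the loss comes from irrelevant predictors that are *less* persistent than the relevant ones. Second, we let $\phi$ approach one with $T$ and find the largest sparsity that the standardized LASSO can handle. This yields an exponential separation from the ARMAr-LASSO.

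For stationary Gaussian designs, Basu and Michailidis (2015) give sufficient sample sizes that grow with the squared ratio of the extreme spectral values. For AR(1) predictors, this factor has order $(1-\phi)^{-4}$. Sharp thresholds are known for independent observations (Donoho and Tanner, 2009; Wainwright, 2009). The precise analyses of Takeda and Kabashima (2010), Alrashdi et al. (2020) and Mesforush and Parhi (2026) allow dependent observations, but give all predictors the same temporal correlation. Tieplova et al. (2025) and Lahiry and Tieplova (2026) allow unequal AR(1) coefficients, and study Bayes and ridge estimation with $n$ proportional to $T$.

For persistent data, Mei and Shi (2024) and Gao et al. (2024) prove consistency of the standardized LASSO for mixtures of stationary and (local) unit root predictors. Cointegration can destroy consistency (Mei and Shi, 2024; Chen et al., 2026). We show that intermediate degrees of persistence can destroy it too, even when all predictors are independent.

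Section 2 sets out the model and derives the compatibility constant. Section 3 gives the threshold, Section 4 treats roots close to one, and Section 5 concludes. Proofs are in the Supplement.

We write $\|\mathbf a\|_T=T^{-1/2}\|\mathbf a\|_2$ and $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}h(\theta)\,d\theta$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The letters $c,C$ denote positive constants that do not depend on $T$, and "w.p.a.1" means with probability approaching one.

## 2 Problem Setup

Consider the model $\mathbf y=\mathbf X\boldsymbol\alpha^*+\boldsymbol\varepsilon$, where $\mathbf X$ is $T\times n$ with columns $\mathbf x_j$. The deterministic vector $\boldsymbol\alpha^*$ has support $S$ of size $s$. For $\lambda>0$, a LASSO solution is

$$\widehat{\boldsymbol\alpha}\in\operatorname*{argmin}_{\boldsymbol\alpha}\Big\{\tfrac12\|\mathbf y-\mathbf X\boldsymbol\alpha\|_T^2+\lambda\sum_jw_j|\alpha_j|\Big\}.$$

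The *standardized* LASSO uses $w_j=\|\mathbf x_j\|_T$. Our results on the LASSO hold whether or not the data are first centered at their sample means. Accordingly, $\mathcal H$ denotes either $\mathbb R^T$ or the subspace of centered vectors.

Let $\boldsymbol\Sigma(h)$ be the Toeplitz matrix with entries $\langle h(\theta)\cos((t-t')\theta)\rangle$, compressed to $\mathcal H$. A series with spectral density $f$ then has covariance $\boldsymbol\Sigma(f)$. Put $|\mathbf z|_f^2=\mathbf z'\boldsymbol\Sigma(f)\mathbf z$.

**Assumption 1:** *(a) The predictors are independent, zero-mean, stationary Gaussian series. Their spectral densities $f_j$ belong to a fixed set $\mathcal K$ of even, positive, continuous functions that is compact in the supremum norm.*

*(b) The empirical distributions of $\{f_i:i\in S\}$ and $\{f_j:j\notin S\}$ converge weakly to $\mu$ and $\nu$. Every $f_j$ with $j\notin S$ lies in the support $\mathcal F$ of $\nu$.*

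*(c) $\max_j|w_j-1|=o_p(1)$.*

**Assumption 2:** *With $L=\log(n/s)$, we have $s\to\infty$, $L\to\infty$ and $2sL/T\to r\in(0,\infty)$.*

Assumption 1 covers ARMA predictors of bounded order whose roots stay away from the unit circle. Assumption 2 implies $\log n=o(T)$, so sample autocovariances at any fixed lag converge uniformly in $j$, by (S.1) below. Since the standardized LASSO is scale equivariant, it corresponds to the case $\langle f_j\rangle=1$.

### 2.1 Spurious Correlations in the Aggregate

The LASSO can combine many irrelevant predictors, so we need to know what they can fit jointly. Let $\mathcal G$ be the closed convex hull of $\mathcal F$, which is compact.

**Lemma 1:** *Let Assumptions 1–2 hold.*

*(a) Let $V\subset\mathcal H$ be a subspace of dimension $O(s)$ determined by $\mathbf X_S$, and let $\eta>0$. W.p.a.1, for all $\mathbf z\in V$ and all $\boldsymbol\beta$,*

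$$|\mathbf z'\mathbf X_{S^c}\boldsymbol\beta|\le(1+\eta)\max_{f\in\mathcal F}|\mathbf z|_f\,\big(\sqrt{2L}\,\|\boldsymbol\beta\|_1+C_\eta\sqrt s\,\|\boldsymbol\beta\|_2\big).$$

*(b) Let $\mathbf z\in\mathcal H$ be determined by $\mathbf X_S$, and fix $g\in\mathcal G$. W.p.a.1 there is a vector $\boldsymbol\beta$ with*

$$\mathbf X_{S^c}\boldsymbol\beta=\boldsymbol\Sigma(g)\mathbf z,\qquad\|\boldsymbol\beta\|_1\le(1+o_p(1))\,|\mathbf z|_g/\sqrt{2L}.$$

Part (b) describes the mechanism. Among predictors with spectrum $f$, those most correlated with $\mathbf z$ average out to a multiple of the filtered series $\boldsymbol\Sigma(f)\mathbf z$. Predictors with different spectra therefore fit different frequency bands cheaply.

### 2.2 Implications for the Compatibility Constant

For $\zeta>0$, define

$$\gamma_T^2(\zeta)=\min\Big\{\frac{s\|\mathbf X\boldsymbol\delta\|_T^2}{\|\boldsymbol\delta_S\|_1^2}:\ \boldsymbol\delta\ne\mathbf 0,\ \|\boldsymbol\delta_{S^c}\|_1\le\zeta\|\boldsymbol\delta_S\|_1\Big\}.$$

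TCG examine the case $\zeta=3$ by simulation. For $\tau\ge0$ and $\rho>0$, let

$$\kappa(\tau)=\max_{g\in\mathcal G}\int\frac{d\mu(f)}{\langle f/(\tau+g)\rangle},\qquad\kappa=\kappa(0),\qquad\Gamma(\rho)=\sup_{\tau\ge0}\ \tau\Big(\frac1{\kappa(\tau)}-\rho\Big).$$

The function $\kappa(\tau)$ is continuous and increasing. Hence $\Gamma(\rho)>0$ if and only if $\rho\kappa<1$.

**Theorem 1:** *Under Assumptions 1–2, $\gamma_T^2(\zeta)\to\Gamma(\zeta^2r)$ in probability. If $\zeta^2r\kappa>1$, then $\gamma_T^2(\zeta)=0$ w.p.a.1. The same holds for the design with columns $\mathbf x_j/w_j$.*

## 3 The Effective Sample Size

A zero compatibility constant only invalidates an upper bound on the error. The next result shows that the estimator itself changes behavior at $T=2\kappa s\log(n/s)$.

**Theorem 2:** *Let Assumptions 1–2 hold.*

*(a) Suppose $r\kappa<1$. W.p.a.1, for every $\sigma>0$ and every error vector with $\|\boldsymbol\varepsilon\|_T\le\sigma$, the LASSO with $\lambda=\sigma/\sqrt s$ satisfies $\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*\|_2\le C\sigma$. In particular, every coefficient with $|\alpha_i^*|>C\sigma$ is selected with the correct sign.*

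*(b) Suppose $r\kappa>1$. W.p.a.1, for every error vector and every $\lambda>0$, every LASSO solution has $\widehat\alpha_i\alpha_i^*\le0$ for at least $cs$ indices $i\in S$.*

*The constants do not depend on $\boldsymbol\alpha^*$.*

White noise predictors give $\kappa=1$, which is the threshold of Donoho and Tanner (2009). Thus $T/\kappa$ is the effective sample size for variable screening.

### 3.1 Standardized Predictors

Let $p_\psi(\theta)=(1-\psi^2)/|1-\psi e^{i\theta}|^2$ be the AR(1) spectrum with unit variance, and let AGM denote the arithmetic–geometric mean.

**Corollary 1:** *Let all predictors have unit variance, and let the relevant ones share the spectrum $f$. Then*

$$\kappa\le\langle\sqrt f\rangle^{-2},$$

*with equality if and only if $\sqrt f/\langle\sqrt f\rangle\in\mathcal G$. If $f=p_\phi$ with $0<\phi<1$, and $\mathcal F\supset\{p_\psi:0\le\psi\le\phi\}$, then equality holds and*

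$$\kappa=\frac{\operatorname{AGM}(1+\phi,1-\phi)^2}{1-\phi^2}\ \sim\ \frac{\pi^2}{2(1-\phi)\log^2(1-\phi)}\qquad(\phi\uparrow1).\tag{1}$$

Irrelevant AR(1) predictors with coefficients spread over $[0,\phi]$ are therefore as harmful as any family allowed by Assumption 1. Two further cases have closed forms.

**Example 1:** If all predictors share one spectrum, then $\kappa=1$. For the spectrum $p_\phi$ with $\phi\ge0$, we have $1/p_\phi=B_\phi-(B_\phi^2-1)^{1/2}\cos\theta$. The identity $\langle(a-b\cos\theta)^{-1}\rangle=(a^2-b^2)^{-1/2}$ gives

$$\Gamma(\rho)=\sup_{\tau\ge0}\ \tau\big\{(1+2B_\phi\tau+\tau^2)^{-1/2}-\rho\big\}.$$

Common persistence lowers the compatibility constant, in line with the simulations of TCG. It does not change the sample size at which that constant becomes positive.

**Example 2:** Let the relevant predictors have spectrum $p_\phi$ with $\phi>0$, and let the irrelevant ones have spectrum $p_\psi$. Then

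$$\kappa=\langle p_\phi/p_\psi\rangle^{-1}=\frac{1-\psi^2}{1+\psi^2-2\phi\psi}.$$

Spurious correlations between the two groups increase with $\psi$. However, $\kappa>1$ only for $0<\psi<\phi$, and $\kappa<1$ for $\psi>\phi$. The maximum over $\psi$ is $(1-\phi^2)^{-1/2}$.

Table 1 evaluates these formulas.

*Table 1: Bartlett's factor and the threshold constant $\kappa$.*

| $\phi$ | 0.3 | 0.6 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $B_\phi$ | 1.20 | 2.13 | 9.53 | 19.5 | 99.5 |
| $\kappa$, common coefficient | 1 | 1 | 1 | 1 | 1 |
| $\kappa$, worst single $\psi$ | 1.05 | 1.25 | 2.29 | 3.20 | 7.09 |
| $\kappa$, all $\psi\in[0,\phi]$ | 1.05 | 1.26 | 2.50 | 3.77 | 11.0 |

### 3.2 Scaling by the Innovation Standard Deviation

Kelner et al. (2024) show that unit variance can be the wrong scaling in latent variable models. The same is true here. By Kolmogorov's formula, a predictor has unit innovation variance when $\langle\log f_j\rangle=0$.

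**Corollary 2:** *Let all predictors have unit innovation variance, and let the irrelevant ones be AR(1) with nonnegative coefficients. Then $\kappa\le4/3$, whatever the relevant spectra. No smaller constant has this property.*

For AR(1) predictors, this scaling is obtained by taking $w_j$ to be the Yule–Walker residual standard deviation. The unbounded factor (1) then becomes at most $4/3$, although no series is filtered.

## 4 LASSO and ARMAr-LASSO near a Unit Root

We now let persistence depend on $T$.

**Assumption 3:** *(a) The predictors and the error are independent, zero-mean, stationary Gaussian AR(1) series. The data are observed for $t=0,\dots,T$. The predictor innovations $u_{j,t}$ have variance one, and the error innovations $\omega_t$ have variance $\sigma_\omega^2\in[0,Cs]$.*

*(b) The relevant predictors and the error have coefficient $\phi=1-b$, where $1/T\le b\le1/2$. Moreover, $|\alpha_i^*|=1$ for $i\in S$.*

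*(c) We have $n\le T^C$, and the irrelevant predictors have coefficients $1-b_j\in[0,\phi]$. For every integer $k\ge1$ with $2^{-k}\ge b$, at least $T^{1+c}$ of them have $b_j\in[2^{-k},2^{1-k}]$.*

Parts (a) and (b) allow a fixed signal-to-noise ratio, as in the experiments of TCG. Part (c) holds, for example, with $T^3$ coefficients equally spaced on $[0,\phi]$ and $s\le T$.

Let $\mathbf x_j^-$ and $\mathbf y^-$ be the lagged series. Let column $j$ of $\widehat{\mathbf U}$ be the residual from the least squares regression of $\mathbf x_j$ on $\mathbf x_j^-$. The feasible ARMAr-LASSO with one response lag, computed from uncentered data, is

$$(\widetilde{\boldsymbol\alpha},\widetilde\beta)\in\operatorname*{argmin}_{\boldsymbol\alpha,\beta}\Big\{\tfrac12\|\mathbf y-\widehat{\mathbf U}\boldsymbol\alpha-\beta\mathbf y^-\|_T^2+\lambda(\|\boldsymbol\alpha\|_1+|\beta|)\Big\}.$$

**Theorem 3:** *Let Assumption 3 hold, let $\widehat{\boldsymbol\alpha}$ be the standardized LASSO, and put*

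$$s_T^*=\frac{T(1-\phi)\log^2(1-\phi)}{\log T}.$$

*(a) If $s/s_T^*\to0$ and $\sigma_\omega=0$, then w.p.a.1 $\widehat{\boldsymbol\alpha}\to\boldsymbol\alpha^*$ as $\lambda\downarrow0$.*

*(b) If $s/s_T^*\to\infty$, then, with or without noise,*

$$\inf_{\lambda>0}\frac{\|\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*\|_2}{\|\boldsymbol\alpha^*\|_2}\ge1-o_p(1).$$

*(c) If $\lambda\to0$ and $\sqrt{s\log T/T}=o(\lambda)$, then w.p.a.1*

$$\frac{\|\widetilde{\boldsymbol\alpha}-\boldsymbol\alpha^*\|_2}{\|\boldsymbol\alpha^*\|_2}\le C\lambda.$$

**Remark 1:** At $\phi=1-1/T$ we have $s_T^*=\log T$. Throughout the range $\log T\ll s\ll T/\log T$, the best-tuned standardized LASSO is asymptotically no better than the zero vector, while the relative error of the ARMAr-LASSO vanishes. This does not contradict Mei and Shi (2024) or Gao et al. (2024). Their designs exclude the intermediate roots in Assumption 3(c).

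## 5 Concluding Remarks

The sample size that the LASSO needs for screening depends on how predictor spectra differ, and pairwise spurious correlations do not measure it. Common dynamics leave the threshold unchanged. Unequal dynamics can raise it by the factor (1), and exponentially near a unit root. The latter result gives a strong theoretical reason for the predictor-specific filtering proposed by TCG.

Our results concern estimation and screening with independent Gaussian predictors, and make no claim about forecasting. The constant in Theorem 2 is a limit as $\log(n/s)\to\infty$, so it may be approached slowly. Cross-correlated innovations are a natural subject for further work.

# Supplement

## S1 Proofs

### S1.1 Preliminaries

We use three standard tools.

*Quadratic forms.* For a standard Gaussian vector $\boldsymbol\xi$ and symmetric $\mathbf B$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-2e^{-u}$,

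$$|\boldsymbol\xi'\mathbf B\boldsymbol\xi-\operatorname{tr}\mathbf B|\le C(\|\mathbf B\|_F\sqrt u+\|\mathbf B\|u).\tag{S.1}$$

For deterministic symmetric $\mathbf A$, put $\mathbf B_{\mathbf v}=\operatorname{Cov}(\mathbf X_S\mathbf v)^{1/2}\mathbf A\operatorname{Cov}(\mathbf X_S\mathbf v)^{1/2}$. A union bound over a $1/4$-net gives, with the same probability,

$$\|\mathbf X_S'\mathbf A\mathbf X_S-E\mathbf X_S'\mathbf A\mathbf X_S\|\le C\max_{\|\mathbf v\|_2=1}\big\{\|\mathbf B_{\mathbf v}\|_F\sqrt{s+u}+\|\mathbf B_{\mathbf v}\|(s+u)\big\}.\tag{S.2}$$

If all $\mathbf B_{\mathbf v}$ equal one matrix $\mathbf B\succeq0$, the right side is at most $\frac12\operatorname{tr}\mathbf B+C\|\mathbf B\|(s+u)$.

*Toeplitz traces.* For positive continuous even functions $h_1,\dots,h_m$,

$$T^{-1}\operatorname{tr}\prod_l\boldsymbol\Sigma(h_l)^{\pm1}\to\Big\langle\prod_lh_l^{\pm1}\Big\rangle.$$

Gray (2006, Ch. 5) proves this for absolutely summable Fourier coefficients. Both sides are locally Lipschitz in the supremum norm, uniformly in $T$. The limit therefore extends to continuous functions and is uniform on compact sets. Centering changes the product by a matrix of bounded rank and norm, which does not affect the limit.

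*Nets.* Suppose a seminorm takes values in $[a,A]$, with $a>0$, on an $a/(4A)$-net of a Euclidean unit sphere. Then it takes values in $[a/2,2A]$ on the whole sphere.

**Lemma 2:** *Under Assumptions 1–2, fix $\tau\ge0$. Put $\mathbf z=\boldsymbol\Sigma(\tau+g)^{-1}\mathbf X_S\mathbf v$ and $h=\sum_{i\in S}v_i^2f_i$. Then*

$$T^{-1}|\mathbf z|_f^2=\langle hf/(\tau+g)^2\rangle+o_p(1)\|\mathbf v\|_2^2,$$

*uniformly over $\mathbf v$, $g\in\mathcal G$ and $f\in\mathcal G\cup\{1\}$.*

*Proof.* Apply (S.2) with $u=s=o(T)$ and $\mathbf A=\boldsymbol\Sigma(\tau+g)^{-1}\boldsymbol\Sigma(f)\boldsymbol\Sigma(\tau+g)^{-1}$. The expectation is diagonal with entries $\operatorname{tr}\mathbf A\boldsymbol\Sigma(f_i)$, to which the trace limit applies. Uniformity follows from compactness, because $\mathbf A$ is Lipschitz in $(f,g)$ and $\|\mathbf X_S\|^2=O_p(T)$. ∎

The next lemma adapts two known facts to columns with unequal covariances. Part (a) follows the argument of Baraniuk et al. (2008). Part (b) is the quotient property of Gluskin (1989) and Wojtaszczyk (2010).

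**Lemma 3:** *Let $\mathbf Z$ have $m$ independent zero-mean Gaussian columns in $\mathcal H$, with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. The following hold w.p.a.1.*

*(a) If $1\le k\le m$ and $k\log(em/k)\le cT$ for a small enough $c$, then $\|\boldsymbol\delta\|_2\le C(\|\mathbf Z\boldsymbol\delta\|_T+\|\boldsymbol\delta\|_1/\sqrt k)$ for all $\boldsymbol\delta$.*

*(b) If $m/T\to\infty$, every $\mathbf v\in\mathcal H$ equals $\mathbf Z\boldsymbol\beta$ for some $\boldsymbol\beta$ with $\|\boldsymbol\beta\|_1\le C\|\mathbf v\|_2/\sqrt{\log(m/T)}$.*

*Proof.* (a) For a fixed unit vector, $\|\mathbf Z\boldsymbol\delta\|_T\in[c,C]$ except with probability $2e^{-cT}$. Nets of total size $\exp\{Ck\log(em/k)\}$ extend this to all $k$-sparse unit vectors. Split a general $\boldsymbol\delta$ into blocks $\boldsymbol\delta^0,\boldsymbol\delta^1,\dots$ of $k$ coordinates in decreasing magnitude. Then $\sum_{l\ge1}\|\boldsymbol\delta^l\|_2\le\|\boldsymbol\delta\|_1/\sqrt k$ and $c\|\boldsymbol\delta^0\|_2\le\|\mathbf Z\boldsymbol\delta\|_T+C\|\boldsymbol\delta\|_1/\sqrt k$.

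(b) Let $F(\mathbf z)$ be the Euclidean norm of the $T$ largest entries of $\mathbf Z'\mathbf z$ in absolute value. This is a seminorm. For a fixed unit $\mathbf z$, it is within constant factors of the same functional of $m$ independent standard normals. That functional is 1-Lipschitz and has median of order $\sqrt{T\log(m/T)}$. By Gaussian concentration, $F(\mathbf z)$ has this order except with probability $2e^{-cT\log(m/T)}$.

A net of size $e^{CT}$ extends the conclusion to the sphere. Hence $\|\mathbf Z'\mathbf z\|_\infty\ge c\sqrt{\log(m/T)}\|\mathbf z\|_2$ for all $\mathbf z$, which is the dual form of (b). ∎

Under Assumptions 1–2, part (a) with $k=\lceil cs\rceil$ gives, w.p.a.1,

$$\|\boldsymbol\delta\|_2\le C\big(\|\mathbf X\boldsymbol\delta\|_T+\|\boldsymbol\delta\|_1/\sqrt s\big)\quad\text{for all }\boldsymbol\delta.\tag{S.3}$$

### S1.2 Proof of Lemma 1

We condition on $\mathbf X_S$.

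(a) Let $N(\mathbf z)=\max_{f\in\mathcal F}|\mathbf z|_f$. As in Gaussian width calculations (Chandrasekaran et al., 2012), consider the Euclidean distance $D(\mathbf z)$ from $\mathbf X_{S^c}'\mathbf z$ to the cube $[-\sqrt{2L},\sqrt{2L}]^{n-s}$. If $N(\mathbf z)\le1$, the coordinates are independent normals with variance at most one. For standard normal $\xi$, it follows that

$$ED(\mathbf z)^2\le nE(|\xi|-\sqrt{2L})_+^2\le ne^{-L}=s.$$

Gaussian concentration gives $P\{D(\mathbf z)>\sqrt s+u\}\le e^{-u^2/2}$.

The unit ball of $(V,N)$ has an $\eta/(1+\eta)$-net of size $e^{O(s)}$, and lies in $1+\eta$ times the convex hull of that net. W.p.a.1, $D\le C_\eta\sqrt s$ on the net. Since $D$ is convex, the same holds on the hull. The claim follows from $|\mathbf z'\mathbf X_{S^c}\boldsymbol\beta|\le\sqrt{2L}\|\boldsymbol\beta\|_1+D(\mathbf z)\|\boldsymbol\beta\|_2$ and rescaling.

(b) We may take $\|\mathbf z\|_2=1$. Fix $\eta>0$, and choose a finite mixture $\sum_k\pi_kg_k$ of elements of $\mathcal F$ within $\eta$ of $g$. By Assumption 1(b), each set $J_k=\{j\notin S:\|f_j-g_k\|_\infty<\eta\}$ eventually has at least $c_\eta n$ elements.

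The variables $\xi_j=\mathbf x_j'\mathbf z/|\mathbf z|_{f_j}$, $j\notin S$, are independent standard normals. Gaussian regression gives

$$\mathbf x_j=\xi_j\boldsymbol\Sigma(f_j)\mathbf z/|\mathbf z|_{f_j}+\mathbf e_j.$$

Here the $\mathbf e_j$ have mean zero, are independent of each other and of the $\xi$'s, and satisfy $E\|\mathbf e_j\|_2^2\le CT$.

Let $I_k$ index the $T$ largest $\xi_j$ in $J_k$. Since $\log(n/T)\sim L$, we have $\min_{I_k}\xi_j\ge(1-o_p(1))\sqrt{2L}$. Define $\beta_j^k=|\mathbf z|_{f_j}/(T\xi_j)$ on $I_k$ and zero elsewhere. Then

$$\mathbf X_{S^c}\boldsymbol\beta^k=T^{-1}\sum_{j\in I_k}\boldsymbol\Sigma(f_j)\mathbf z+\sum_{j\in I_k}\beta_j^k\mathbf e_j.$$

Given the $\xi$'s, the last sum has mean squared norm at most $CT\|\boldsymbol\beta^k\|_2^2=O_p(1/L)$. Thus $\boldsymbol\beta=\sum_k\pi_k\boldsymbol\beta^k$ fits $\boldsymbol\Sigma(g)\mathbf z$ up to a residual of norm at most $C\eta+o_p(1)$. By concavity of the square root,

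$$\sqrt{2L}\,\|\boldsymbol\beta\|_1\le\sum_k\pi_k|\mathbf z|_{g_k}+C\eta+o_p(1)\le|\mathbf z|_g+C\eta+o_p(1).$$

Lemma 3(b) fits the residual exactly at an additional $\ell_1$ cost of $(C\eta+o_p(1))/\sqrt L$. Since $|\mathbf z|_g\ge c$ and $\eta$ is arbitrary, the result follows. ∎

### S1.3 Proof of Theorem 1

Put $\rho=\zeta^2r$. For given $h,g,\tau$, write

$$A_0=\langle h/(\tau+g)^2\rangle,\qquad A_1=\langle hg/(\tau+g)^2\rangle,$$

so that $\tau A_0+A_1=\langle h/(\tau+g)\rangle$. The function $\Gamma$ is finite and convex on $(0,\infty)$, and hence continuous.

*Lower bound.* Fix $\tau>0$, a small $\eta>0$ and a finite $\eta$-net of $\mathcal G$. Let $V$ be the sum of the ranges of $\boldsymbol\Sigma(\tau+\tilde g)^{-1}\mathbf X_S$ over $\tilde g$ in the net. Its dimension is $O(s)$.

Take $\boldsymbol\delta$ in the cone with $\|\boldsymbol\delta_S\|_1=\sqrt s$, so that $\|\boldsymbol\delta\|_2\ge1$. Put $h=\sum_S\delta_i^2f_i$, and let $g$ minimize $\langle h/(\tau+g)\rangle$ over $\mathcal G$. Differentiating in the direction $f-g$ gives

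$$\langle hf/(\tau+g)^2\rangle\le A_1\quad\text{for all }f\in\mathcal F.$$

Choose $\tilde g$ in the net within $\eta$ of $g$, and set $\mathbf z=\boldsymbol\Sigma(\tau+\tilde g)^{-1}\mathbf X_S\boldsymbol\delta_S\in V$. Let $R$ denote any term bounded in absolute value by $(C\eta+o_p(1))\|\boldsymbol\delta\|_2^2$, uniformly in $\boldsymbol\delta$. Lemma 2 gives

$$\|\mathbf z\|_T^2=A_0+R,\qquad T^{-1}\mathbf z'\mathbf X_S\boldsymbol\delta_S=\tau A_0+A_1+R,\qquad T^{-1}\max_{\mathcal F}|\mathbf z|_f^2\le A_1+R.$$

By Lemma 1(a), $s/T\to0$ and $2xy\le x^2+y^2$,

$$2T^{-1}|\mathbf z'\mathbf X_{S^c}\boldsymbol\delta_{S^c}|\le A_1+\rho+R.$$

Consequently,

$$\|\mathbf X\boldsymbol\delta\|_T^2\ge2\tau T^{-1}\mathbf z'\mathbf X\boldsymbol\delta-\tau^2\|\mathbf z\|_T^2\ge\tau(\tau A_0+A_1-\rho)+R.$$

The Cauchy–Schwarz inequality yields

$$\tau A_0+A_1=\sum_S\delta_i^2\Big\langle\frac{f_i}{\tau+g}\Big\rangle\ge\Big(\frac1s\sum_S\Big\langle\frac{f_i}{\tau+g}\Big\rangle^{-1}\Big)^{-1}\ge\frac1{\kappa(\tau)}-o(1).$$

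The last step is uniform in $g$, by Assumption 1(b) and equicontinuity. By (S.3), $\|\boldsymbol\delta\|_2^2\le C(1+\|\mathbf X\boldsymbol\delta\|_T^2)$, so $R$ can be absorbed. As $\eta$ and $\tau$ are arbitrary, $\gamma_T^2(\zeta)\ge\Gamma(\rho)-o_p(1)$.

*Upper bound.* Among positive functions $q$ on $\mathcal K$ with $\int q\,d\mu=1$, the integral $\int q(f)^2\langle f/(\tau+g)\rangle\,d\mu$ is minimized by $q_{\tau,g}(f)\propto\langle f/(\tau+g)\rangle^{-1}$. These minimizers take values in $[1/C,C]$ and are $C$-Lipschitz, uniformly in $\tau$ and $g$.

Let $\mathcal Q$ be the set of all functions with these two properties and unit integral. It is convex, and compact by the Arzelà–Ascoli theorem. With $h=\int q(f)^2f\,d\mu$, define

$$\Phi(\tau;q,g)=\langle\tau h/(\tau+g)\rangle-\rho\tau.$$

This function is continuous, concave in $\tau$ and jointly convex in $(q,g)$. Its minimum over the compact set $\mathcal Q\times\mathcal G$ is $\tau/\kappa(\tau)-\rho\tau$. The minimax theorem of Sion (1958) therefore provides $(q,g)$ with $\max_{\tau\ge0}\Phi(\tau;q,g)=\Gamma(\rho)$.

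Since $\partial_\tau\Phi=A_1-\rho$, a maximizing $\tau$ satisfies $A_1\le\rho$ and $\tau(A_1-\rho)=0$. Hence $\Gamma(\rho)=\tau^2A_0$.

Set $\delta_i=\pm q(f_i)/\sqrt s$ on $S$, with any prescribed signs, and let $\mathbf z=\boldsymbol\Sigma(\tau+g)^{-1}\mathbf X_S\boldsymbol\delta_S$. Set $\boldsymbol\delta_{S^c}=-\boldsymbol\beta$, with $\boldsymbol\beta$ from Lemma 1(b). Then $\mathbf X\boldsymbol\delta=\tau\mathbf z$, and Lemma 2 gives

$$\frac{\|\boldsymbol\delta_S\|_1^2}s\to1,\qquad\frac{\|\boldsymbol\delta_{S^c}\|_1^2}s\le\frac{A_1}r+o_p(1),\qquad\|\mathbf X\boldsymbol\delta\|_T^2=\tau^2A_0+o_p(1).$$

Thus $\gamma_T^2(\zeta')\le\Gamma(\zeta^2r)+o_p(1)$ whenever $\zeta<\zeta'$. Letting $\zeta\uparrow\zeta'$ proves the upper bound.

*Exact degeneracy.* Repeat the construction with $\tau=0$, with $g$ attaining $\kappa$, and with $q=q_{0,g}$. Then $A_1=1/\kappa$. W.p.a.1 we obtain a vector with prescribed signs on $S$ such that

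$$\mathbf X\boldsymbol\delta=\mathbf 0,\quad\max_S|\delta_i|\le\frac C{\sqrt s},\quad\frac{\|\boldsymbol\delta_S\|_1}{\sqrt s}\to1,\quad\frac{\|\boldsymbol\delta_{S^c}\|_1}{\sqrt s}\le\frac{1+o_p(1)}{\sqrt{r\kappa}}.\tag{S.4}$$

This vector lies in the cone if $\zeta^2r\kappa>1$. Finally, dividing the columns by $w_j$ changes both $\ell_1$ norms by factors $1+o_p(1)$. By continuity of $\Gamma$, neither conclusion is affected. ∎

### S1.4 Proof of Theorem 2

(a) Choose $\zeta>1$ with $\zeta^2r\kappa<1$, and $\eta>0$ with $(1+2\eta)/\zeta\le1-2\eta$. Considering vectors inside and outside the cone separately, Theorem 1 gives, w.p.a.1,

$$\|\mathbf d_S\|_1\le\|\mathbf d_{S^c}\|_1/\zeta+C\sqrt s\,\|\mathbf X\mathbf d\|_T\quad\text{for all }\mathbf d.$$

Let $\mathbf d=\widehat{\boldsymbol\alpha}-\boldsymbol\alpha^*$. When $\max_j|w_j-1|\le\eta$, optimality implies

$$\tfrac12\|\mathbf X\mathbf d\|_T^2\le\sigma\|\mathbf X\mathbf d\|_T+\lambda\{(1+\eta)\|\mathbf d_S\|_1-(1-\eta)\|\mathbf d_{S^c}\|_1\}\le C\sigma\|\mathbf X\mathbf d\|_T-\eta\lambda\|\mathbf d\|_1.$$

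Hence $\|\mathbf X\mathbf d\|_T\le C\sigma$ and $\|\mathbf d\|_1\le C\sigma\sqrt s$. Now apply (S.3).

(b) Every LASSO solution minimizes the penalty among vectors with the same fit. Tardivel and Bogdan (2022) use this observation to study sign recovery.

Take $\boldsymbol\delta$ from (S.4), with signs opposite to those of $\boldsymbol\alpha^*$ on $S$. Let $E=\{i\in S:\widehat\alpha_i\alpha_i^*\le0\}$. The directional derivative of the penalty at $\widehat{\boldsymbol\alpha}$ along $\boldsymbol\delta$ is nonnegative, so

$$\sum_{S\setminus E}w_i|\delta_i|\le\sum_Ew_i|\delta_i|+\sum_{S^c}w_j|\delta_j|.$$

By (S.4), $C|E|/s\ge1-(r\kappa)^{-1/2}-o_p(1)$. The vector $\boldsymbol\delta$ depends on neither $\boldsymbol\varepsilon$ nor $\lambda$, so the bound holds simultaneously for all of them. ∎

### S1.5 Proofs of Corollaries 1 and 2

*Corollary 1.* Every $g\in\mathcal G$ has $\langle g\rangle=1$. By the Cauchy–Schwarz inequality, $\langle f/g\rangle\ge\langle\sqrt f\rangle^2$, with equality exactly when $g\propto\sqrt f$.

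For the AR(1) case, note that $p_\psi\propto(a_\psi-\cos\theta)^{-1}$, where $a_\psi=(1+\psi^2)/(2\psi)$ maps $(0,\phi]$ onto $[a_\phi,\infty)$. The identity

$$(a_\phi-\cos\theta)^{-1/2}=\frac1\pi\int_0^\infty\frac{u^{-1/2}\,du}{a_\phi+u-\cos\theta}$$

expresses $\sqrt{p_\phi}$ as a positive mixture of the $p_\psi$ with $0<\psi\le\phi$. Integration over $\theta$ shows that the total mass is $\langle\sqrt{p_\phi}\rangle$. Hence equality holds.

Since $|1-\phi e^{i\theta}|^2=(1-\phi)^2\cos^2(\theta/2)+(1+\phi)^2\sin^2(\theta/2)$, Gauss's formula gives

$$\langle|1-\phi e^{i\theta}|^{-1}\rangle=1/\operatorname{AGM}(1+\phi,1-\phi).$$

The asymptotic form in (1) follows from $\operatorname{AGM}(1,x)\sim\pi/\{2\log(1/x)\}$ as $x\downarrow0$ (Borwein and Borwein, 1987, Ch. 1). ∎

*Corollary 2.* Put $k_\psi=|1-\psi e^{i\theta}|^{-2}$ and $g_0=k_1/k_{1/2}$, so that $\langle\log g_0\rangle=0$. The quantity $\langle k_\psi/g_0\rangle$ is the variance of the first difference of an AR(2) series with unit innovation variance and inverse roots $1/2$ and $\psi$. Thus

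$$\langle k_\psi/g_0\rangle=\frac8{3(1+\psi)(2-\psi)}\le\frac43\qquad(0\le\psi<1).$$

For $g\in\mathcal G$ and $\langle\log f\rangle=0$, two applications of Jensen's inequality give

$$\langle f/g\rangle^{-1}\le\exp\langle\log g\rangle=\exp\langle\log(g/g_0)\rangle\le\langle g/g_0\rangle\le4/3.$$

For sharpness, take $\mathcal F=\{k_0,k_\psi\}$, $g=\frac23k_0+\frac13k_\psi$ and $f=g/\exp\langle\log g\rangle$. Then

$$\kappa\ge\exp\big\langle\log\big(\tfrac23|1-\psi e^{i\theta}|^2+\tfrac13\big)\big\rangle.$$

As $\psi\uparrow1$, the argument of the logarithm converges uniformly to $\frac43|1-e^{i\theta}/2|^2$. The right side therefore tends to $4/3$. ∎

### S1.6 Proof of Theorem 3

Let $\boldsymbol\Lambda$ be the symmetric matrix defined by $\mathbf x'\boldsymbol\Lambda\mathbf x=\sum_{t=2}^T(x_t-x_{t-1})^2$. Its eigenvalues are $\vartheta_l^2$, where

$$\vartheta_l=2\sin\frac{\pi l}{2T}\in\Big[\frac{2l}T,\frac{\pi l}T\Big],\qquad l=0,\dots,T-1.$$

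The eigenvector for $l=0$ is constant. Let $\mathbf C_a$ be the $T\times T$ covariance matrix of a stationary AR(1) series with coefficient $1-a$ and unit innovation variance.

**Lemma 4:** *For $1/T\le a\le1$,*

$$c(\boldsymbol\Lambda+a^2\mathbf I)^{-1}\preceq\mathbf C_a\preceq C(\boldsymbol\Lambda+a^2\mathbf I)^{-1},\qquad\operatorname{tr}(\boldsymbol\Lambda+a^2\mathbf I)^{-1}\le CT/a.$$

*Proof.* With $\psi=1-a$, the AR(1) precision matrix satisfies

$$\mathbf x'\mathbf C_a^{-1}\mathbf x=\psi\,\mathbf x'\boldsymbol\Lambda\mathbf x+a^2\|\mathbf x\|_2^2+\psi a(x_1^2+x_T^2).$$

This is at least $c\,\mathbf x'(\boldsymbol\Lambda+a^2\mathbf I)\mathbf x$. For $\psi\ge1/2$ this is immediate, and otherwise $\boldsymbol\Lambda\preceq16a^2\mathbf I$.

Conversely, put $m=\lceil1/a\rceil$ and average the inequality $x_1^2\le2x_t^2+2m\,\mathbf x'\boldsymbol\Lambda\mathbf x$ over $t\le m$. This gives $ax_1^2\le2a^2\|\mathbf x\|_2^2+4\mathbf x'\boldsymbol\Lambda\mathbf x$, and likewise for $x_T$. The trace bound follows from $\vartheta_l\ge2l/T$. ∎

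Put $b_i=b$ for $i\in S$. For any $j$ and $a\in[b_j,1]$, project $\mathbf x_j$ on the eigenvectors $l=1,\dots,m$, where $m=\lceil Ta/2\rceil$. By Lemma 4, the projection has covariance at least $ca^{-2}\mathbf I_m$. Therefore, with or without centering,

$$aw_j^2\ \text{ stochastically dominates }\ c\chi_m^2/m.\tag{S.5}$$

**Part (a).** We construct a dual certificate in the sense of Fuchs (2004). Let $\mathbf M$ have the eigenvectors of $\boldsymbol\Lambda$ and eigenvalues $\vartheta_l1\{\vartheta_l\ge\sqrt b\}$. It annihilates constants, so centering does not affect the construction. Since $\sqrt b\log^2b$ is bounded and $b\ge1/T$, we have $s+\log n=o(T\sqrt b)$.

By Lemma 4, $\mathbf C_b^{1/2}\mathbf M\mathbf C_b^{1/2}$ has norm at most $C/\sqrt b$. Its trace is at least $c\sum_{\vartheta_l\ge\sqrt b}\vartheta_l^{-1}\ge cT\log(1/b)$. Hence (S.2) gives, w.p.a.1,

$$\mathbf X_S'\mathbf M\mathbf X_S\succeq cT\log(1/b)\,\mathbf I.$$

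For $j\notin S$, put $a_j=\max(b_j,\sqrt b)$. By Lemma 4, the ordered eigenvalues of $\mathbf C_b^{1/2}\mathbf M\mathbf C_{b_j}\mathbf M\mathbf C_b^{1/2}$ are bounded by those of $C(\boldsymbol\Lambda+a_j^2\mathbf I)^{-1}$. Its trace is thus at most $CT/a_j$, and its norm at most $C/a_j^2$. Apply (S.2) with $u=2\log n$, and (S.5) with $a=a_j$, for which $m\ge\sqrt T/2$. W.p.a.1, for all $j\notin S$,

$$\mathbf X_S'\mathbf M\mathbf C_{b_j}\mathbf M\mathbf X_S\preceq C(T/a_j)\mathbf I,\qquad w_j^2\ge c/a_j.$$

Let $v_i=w_i\alpha_i^*$ for $i\in S$, so that $\|\mathbf v\|_2^2=O_p(s/b)$. Define $\mathbf z=\mathbf M\mathbf X_S(\mathbf X_S'\mathbf M\mathbf X_S)^{-1}\mathbf v$. Then $\mathbf X_S'\mathbf z=\mathbf v$. Given $\mathbf X_S$, each $\mathbf x_j'\mathbf z$ with $j\notin S$ is normal with variance $\mathbf z'\mathbf C_{b_j}\mathbf z$. Therefore

$$\max_{j\notin S}\frac{(\mathbf x_j'\mathbf z)^2}{w_j^2}=O_p\Big(\frac{s\log n}{Tb\log^2b}\Big)=O_p(s/s_T^*)=o_p(1).$$

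W.p.a.1, every $\boldsymbol\alpha$ with $\mathbf X\boldsymbol\alpha=\mathbf X\boldsymbol\alpha^*$ thus satisfies

$$\sum_jw_j|\alpha_j^*|=\mathbf z'\mathbf X\boldsymbol\alpha\le\sum_jw_j|\alpha_j|.$$

The inequality is strict unless $\boldsymbol\alpha$ is supported on $S$. In that case $\boldsymbol\alpha=\boldsymbol\alpha^*$, because $\mathbf X_S$ has full column rank. As $\lambda\downarrow0$, the LASSO solutions are bounded, and their limit points are interpolants of least penalty. This proves (a).

**Part (b).** We fit $\mathbf y$ exactly with irrelevant predictors, using a different group for each frequency band. The fit is constructed before centering, which preserves it and can only reduce the weights.

Let $\ell_k=2^{-k}$, and let $K$ be the largest $k$ with $\ell_k\ge\max(b,\log T/T)$. For $1\le k\le K$, let $J_k=\{j\notin S:b_j\in[\ell_k,2\ell_k]\}$. By (S.1) and Lemma 4, w.p.a.1,

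$$w_j^2\le C\Big(\frac1{\ell_k}+\frac{\log n}{T\ell_k^2}\Big)\le\frac C{\ell_k}\qquad\text{for all }k\le K,\ j\in J_k.$$

The vectors $(\boldsymbol\Lambda+\ell_k^2\mathbf I)^{1/2}\mathbf x_j$, $j\in J_k$, satisfy the conditions of Lemma 3(b), with $\log(|J_k|/T)\ge c\log T$. The failure probability in its proof is eventually below $e^{-T}$, so the conclusion holds for all $k$ at once. Consequently, each $\mathbf v\in\mathbb R^T$ can be written as $\sum_{J_k}\beta_j\mathbf x_j$ with

$$\sum_jw_j|\beta_j|\le C\,\frac{\|(\boldsymbol\Lambda+\ell_k^2\mathbf I)^{1/2}\mathbf v\|_2}{\sqrt{\ell_k\log T}}.\tag{S.6}$$

Write $\mathbf y=\sum_{k=1}^K\mathbf y_k$, where $\mathbf y_k$ is the projection on the eigenvectors with $\vartheta_l\in(\ell_k/2,\ell_k]$. The first band is extended up to 2, and the last down to and including 0. On band $k$ we have $\vartheta_l\le4\ell_k$, so (S.6) bounds the cost of $\mathbf y_k$ by $C\sqrt{\ell_k/\log T}\,\|\mathbf y_k\|_2$.

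Since $\mathbf y\sim\mathcal N(\mathbf 0,(s+\sigma_\omega^2)\mathbf C_b)$, Lemma 4 gives

$$E\|\mathbf y_k\|_2^2\le CsT/\ell_k\quad(k<K),\qquad E\|\mathbf y_K\|_2^2\le CsT/b.$$

The total cost is thus $O_p\{(K+\sqrt{\ell_K/b})\sqrt{sT/\log T}\}$. Here $K\le\log_2(1/b)$. If $b\ge\log T/T$, then $\ell_K/b\le2$. Otherwise, $\ell_K/b\le2\log T\le4\log(1/b)$. In both cases, $K+\sqrt{\ell_K/b}\le C\log(1/b)$.

No LASSO solution has a larger penalty than an interpolant. Hence

$$\sup_{\lambda>0}\frac{\sqrt b}s\sum_jw_j|\widehat\alpha_j|=O_p\big(\sqrt{s_T^*/s}\big)=o_p(1).\tag{S.7}$$

Fix $\eta\in(0,1)$. The Chernoff bound gives $P(\chi_m^2/m\le x)\le\sqrt{ex}$ for all $m\ge1$. By (S.5), the expected fraction of $i\in S$ with $\sqrt b\,w_i<\eta$ is therefore at most $C\eta$. By (S.7), only $o_p(s)$ of the other indices have $|\widehat\alpha_i|>\eta$, uniformly in $\lambda$. All remaining indices in $S$ have $|\widehat\alpha_i-\alpha_i^*|\ge1-\eta$. Markov's inequality and $\eta\downarrow0$ prove (b).

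**Part (c).** We use the method of mixtures (de la Peña et al., 2004). Let $\xi_t$ be standard normal given the past, and let $a_t$ be predictable. Put $Z=\sum a_t\xi_t$ and $Q=\sum a_t^2$. Integrating $Ee^{xZ-x^2Q/2}=1$ against the standard normal density in $x$ gives

$$E\big[(1+Q)^{-1/2}e^{Z^2/\{2(1+Q)\}}\big]=1.$$

Thus $Z^2\le(1+Q)\{\log(1+Q)+4\log n\}$ except with probability $n^{-2}$.

Take $(a_t)$ to be any $\mathbf x_j^-$, or $\mathbf y^-/\sqrt{s+\sigma_\omega^2}$. These vectors have covariance at least $\mathbf I/4$, with trace at most $T^2$. Hence $T/16\le Q\le n^2T^2$ for all of them w.p.a.1.

Let $\mathbf U$ be the innovation matrix, let $\boldsymbol\Delta=\widehat{\mathbf U}-\mathbf U$, and let $\boldsymbol\Pi$ be the projection on $\mathbf y^-$. The column $-\boldsymbol\Delta_j$ is the projection of $\mathbf u_j$ on $\mathbf x_j^-$. We obtain, w.p.a.1,

$$\max_j\big(\|\boldsymbol\Delta_j\|_2+\|\boldsymbol\Pi\mathbf u_j\|_2\big)\le C\sqrt{\log T},\qquad\|\boldsymbol\Pi\boldsymbol\omega\|_2\le C\sigma_\omega\sqrt{\log T}.\tag{S.8}$$

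The $\boldsymbol\Delta_j$ are independent and symmetrically distributed. Truncating them at the norm bound in (S.8) and taking second moments shows that $\|\boldsymbol\Delta\boldsymbol\alpha^*\|_2=O_p(\sqrt{s\log T})$.

Put $\bar{\mathbf y}=\mathbf y^-/\|\mathbf y^-\|_T$, $\mathbf W=(\widehat{\mathbf U},\bar{\mathbf y})$ and $\boldsymbol\beta^*=(\boldsymbol\alpha^{*\prime},\phi\|\mathbf y^-\|_T)'$. By Assumption 3(b),

$$\mathbf y=\mathbf W\boldsymbol\beta^*+\mathbf v,\qquad\mathbf v=\boldsymbol\omega-\boldsymbol\Delta\boldsymbol\alpha^*.$$

In these coordinates, the last penalty weight is $1/\|\mathbf y^-\|_T\le4$. W.p.a.1, the columns of $\mathbf W$ have norm at most $C\sqrt T$, while $\|\boldsymbol\omega\|_2\le C\sigma_\omega\sqrt T$ and $\|\mathbf U'\boldsymbol\omega\|_\infty\le C\sigma_\omega\sqrt{T\log T}$. Together with (S.8), this gives

$$T^{-1}\|\mathbf W'\mathbf v\|_\infty=O_p\big(\sqrt{s\log T/T}\big)=o_p(\lambda).$$

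Let $\mathbf d=(\mathbf d_0',d_{n+1})'$ be the estimation error, and let $\widetilde S=S\cup\{n+1\}$. When this score is at most $\lambda/2$, optimality implies

$$\|\mathbf W\mathbf d\|_T^2+\lambda\|\mathbf d\|_1\le10\lambda\|\mathbf d_{\widetilde S}\|_1\le10\lambda\sqrt{s+1}\,\|\mathbf d\|_2.\tag{S.9}$$

Now write

$$\mathbf W\mathbf d=(\mathbf I-\boldsymbol\Pi)\mathbf U\mathbf d_0+\bar{\mathbf y}d_{n+1}+(\boldsymbol\Pi\mathbf U+\boldsymbol\Delta)\mathbf d_0.$$

The first two terms are orthogonal. By (S.8), and by Lemma 3(a) applied to $\mathbf U$ with $k=\lfloor cT/\log T\rfloor$,

$$\|\mathbf W\mathbf d\|_T\ge c\|\mathbf d\|_2-C\sqrt{\log T/T}\,\|\mathbf d\|_1.$$

By (S.9) and $s\log T=o(T)$, the right side is eventually at least $c\|\mathbf d\|_2/2$. Substitution in (S.9) yields $\|\mathbf d\|_2\le C\lambda\sqrt s=C\lambda\|\boldsymbol\alpha^*\|_2$. ∎
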